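# NONCONVERGENCE OF A SCALED VARIABLE METRIC METHOD WITH EXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritter's scaled variable metric methods relax the quasi-Newton equation in order to fit a function value. His global convergence theorem requires a safeguard on the weight given to that value. We show that the safeguard cannot be deleted. In three or more variables the DFP member of the class, with exact interpolation of the function value and exact line searches, can converge to a nonstationary point of a uniformly convex $C^2$ function. The Hessian can be nearly constant and can obey any concave modulus of continuity $\omega$ with $\int_0^1dr/\omega(r)<\infty$. For three variables this is sharp: if the integral diverges, the whole restricted class converges on uniformly convex functions without the safeguard.

AMS Subject Classification: 90C30, 90C53.

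Key Words: Variable metric method, modified quasi-Newton equation, counterexample, Osgood condition.

## SIGNIFICANCE AND EXPLANATION

Function values are often used to correct the curvature estimates of variable metric methods. For a nearly quadratic function the corrections are tiny. We show that they can nevertheless turn a convergent method into one that settles at a wrong point. For three variables we determine exactly how much continuity of the second derivatives prevents this.

## 1. Introduction

Ritter [7] fits the matrix of a variable metric method to the previous gradient and the previous function value, with weights $t$ and $1-t$. For $t=1$ one obtains Broyden's class, and for $t=0$ the function value is interpolated. Theorem 1 of [7] gives convergence for uniformly convex $C^2$ functions and exact line searches, provided that a safeguard, Condition 1, is enforced at every iteration by taking $t$ close enough to one. No safeguard is needed for $t=1$, by the theorems of Powell [6] and Dixon [2], or for the BFGS update, by the estimates of Byrd and Nocedal [1].

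We show that a safeguard is needed for the Davidon–Fletcher–Powell (DFP) update with $t=0$. Take a generic strictly convex quadratic in three variables, a generic starting point, and a small multiple of the identity as initial inverse Hessian. After an arbitrarily small perturbation of the quadratic, the iterates converge to a nonstationary point next to the second conjugate gradient iterate (Theorem 1). The Hessian of the perturbation can obey any concave modulus that violates Osgood's condition

$$\int_0^1\frac{dr}{\omega(r)}=\infty. \tag{1.1}$$

Examples are $r^a$ with $0<a<1$ and, near zero, $r\log^{1+a}(1/r)$ with $a>0$. Truncating the perturbation gives smooth functions on which the number of iterations is exponential in the Lipschitz constant of the Hessian (Theorem 2). Both results also cover the modified quasi-Newton equations of Wei, Li and Qi [8] and of Zhang, Deng and Chen [9], when these are used in the DFP update.

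Conversely, the restricted class converges on uniformly convex $C^2$ functions without a safeguard in two variables, and under (1.1) in three variables (Theorem 3).

The closest earlier work is that of Liu, Wang, Wen, Yuan and Zhang [4]. They show that classical DFP with Wolfe line searches can fail on uniformly convex functions whose Hessians have any Hölder exponent below one, and that it converges in two variables if the Hessian is Lipschitz. Their iterates accumulate on a circle, and by [6] their steps must be inexact. We use their device of adding cutoff corrections with disjoint supports to a quadratic. The exact line search example of Mascarenhas [5] has a nonconvex objective.

## 2. Basic properties of the updates

We write $g_j=\nabla F(x_j)$, $G_j=\nabla^2F(x_j)$, $s_j=x_{j+1}-x_j$ and $y_j=g_{j+1}-g_j$. Primes denote transposes and norms are Euclidean. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at $0$. In particular $\omega(r)/r$ is nonincreasing.

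**Assumption 1**

$F\in C^2(\mathbb R^n)$, and $\mu I\le\nabla^2F(x)\le\eta I$ for all $x$, where $0<\mu<\eta$.

**Assumption 2**

$\|\nabla^2F(x)-\nabla^2F(y)\|\le\omega(\|x-y\|)$ for all $x,y$, where $\omega$ is a given modulus.

Given $x_j$ and a symmetric positive definite $H_j=B_j^{-1}$, an iteration proceeds as follows.

**Algorithm**

*Step 1.* Stop if $g_j=0$. Otherwise let $x_{j+1}$ minimize $F$ on the ray $x_j-\sigma H_jg_j$, $\sigma\ge0$.

*Step 2.* Select $\theta_j$ and set

$$\vartheta_j=2(F(x_j)-F(x_{j+1}))+(g_j+g_{j+1})'s_j,\qquad \delta_j=\frac{\theta_j\vartheta_j}{\|s_j\|^2},\qquad \tilde y_j=y_j+\delta_js_j .$$

*Step 3.* With $P_j=I-\tilde y_js_j'/s_j'\tilde y_j$, let $H_{j+1}$ be a convex combination of the matrices defined by

$$(H^{\rm DFP}_{j+1})^{-1}=P_jB_jP_j'+\frac{\tilde y_j\tilde y_j'}{s_j'\tilde y_j},\qquad H^{\rm BFGS}_{j+1}=P_j'H_jP_j+\frac{s_js_j'}{s_j'\tilde y_j}. \tag{2.1}$$

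If $s_j'\tilde y_j>0$, then $0<H^{\rm DFP}_{j+1}\le H^{\rm BFGS}_{j+1}$, and both matrices map $\tilde y_j$ to $s_j$.

**Remark**

Step 3 describes the *restricted class*, that is, the formulas (2.31) of [7] whose two parameters do not have opposite signs. Formula (2.27) of [7] corresponds to

$$\theta_j=\frac{(1-t)\|s_j\|^2}{2t+(1-t)\|s_j\|^2}\in[0,1].$$

Thus $t=0$ gives $\theta_j=1$, as in [8], while [9] uses $\theta_j=3$. We write DFP$(\theta)$ for the algorithm with $\theta_j=\theta$ and $H_{j+1}=H_{j+1}^{\rm DFP}$ for all $j$.

The following lemma holds for an arbitrary vector $\tilde y_j$.

**Lemma 1**

Suppose that $B_j$ is positive definite, $B_js_j$ is a negative multiple of $g_j$, $g_{j+1}'s_j=0$ and $s_j'\tilde y_j>0$. Put

$$u_j=\frac1{g_j'H_jg_j},\qquad A_j=B_j-u_jg_jg_j',\qquad v_j=\frac{s_j'y_j}{s_j'\tilde y_j}\tilde y_j-y_j .$$

Then $A_j\ge0$, $A_js_j=0$, $P_jg_j=g_{j+1}+v_j$, and the DFP update is

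$$B_{j+1}=A_j+u_j(g_{j+1}+v_j)(g_{j+1}+v_j)'+\frac{\tilde y_j\tilde y_j'}{s_j'\tilde y_j}. \tag{2.2}$$

*Proof:* The first two statements follow from $A_j=B_j-B_js_js_j'B_j/s_j'B_js_j$, and the third from $s_j'g_j=-s_j'y_j$. Since $P_jA_jP_j'=A_j$, formula (2.1) gives (2.2). ∎

Up to sign, $v_j$ is the vector (3.7) of [7], whose effect Condition 1 restricts. It vanishes if $\delta_j=0$.

## 3. Nonconvergence

On a quadratic in three variables the third step reaches the minimizer. If $u_j$ is large, however, a very small $v_j$ in (2.2) can turn that step back towards the plane of the first two. We shall do this at every iteration, along a path which makes $u_j$ grow, so that ever smaller corrections suffice.

Fix $\theta\ne0$ and data of the following kind.

**Assumption 3**

$Q$ is a quadratic on $\mathbb R^n$ with positive definite Hessian $G$, and the vectors $G^k\nabla Q(x_0)$, $k\ge0$, span a space of dimension three.

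For $n=3$ this holds for almost all $Q$ and $x_0$. For $n>3$, the quadratic splits along this space and its orthogonal complement. We perturb only the first summand and take $B_0=\lambda I$, so the other variables never move. We may therefore assume $n=3$.

Let $d_0,d_1,d_2$ be the conjugate gradient steps from $x_0$ to the minimizer of $Q$. Put $\bar x=x_0+d_0+d_1$ and $\nu_i=(d_i'Gd_i)^{1/2}$. Then $\nabla Q(\bar x)\neq0$. Since $d_0$ is a positive multiple of $G(d_0+d_1+d_2)$, conjugacy gives $d_0'd_1>0$ and $d_0'd_2>0$. Let $S$ have columns $d_0/\nu_0$, $-d_1/\nu_1$, $-d_2/\nu_2$, and set $E=S'S$. Then

$$E_{21}\ne0,\qquad \kappa=E_{31}/E_{21}>0 .$$

Substitute $\bar x+\nu_2Sx$ for $x$, and divide function values by $\nu_2^2$. Up to an additive constant, the quadratic and its first conjugate gradient iterates become

$$Q(x)=\tfrac12\|x\|^2+e_3'x,\qquad x_0=-\ell_0e_1-\ell_1e_2,\qquad x_1=-\ell_1e_2,\qquad x_2=0,$$

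where $\ell_0\ell_1\ne0$. The algorithm keeps its form, except that now

$$B_0=\lambda E,\qquad \tilde y_j=y_j+\delta_jEs_j,\qquad \delta_j\,s_j'Es_j=\theta\vartheta_j. \tag{3.1}$$

We use these coordinates through Lemma 5.

Let $\varepsilon>0$ be small and put $r_m=4^{-m}$. For $m\ge m_0$ let $h_m$ and $R_m$ be positive nonincreasing sequences such that $K_m=R_m/r_m$ is a nondecreasing sequence of integers and

$$R_m\le\varepsilon,\qquad \sum_{m\ge m_0}h_m\le\varepsilon,\qquad \Delta_m:=r_m/h_m\le\varepsilon. \tag{3.2}$$

Note that $r_m\le\Delta_m\le4\Delta_{m+1}$. All $O$-constants in this section, and the required smallness of $\varepsilon$, depend only on $Q$, $x_0$ and $\theta$.

We first prescribe the projections $\xi_j$ of the iterates onto the plane of $e_1,e_2$. Let $a_j=e_1$ for even $j$ and $a_j=e_2$ for odd $j$, and write

$$\xi_2=0,\qquad \xi_{j+1}=\xi_j+\ell_ja_j .$$

The steps $j\ge2$ are grouped into *stages* $m=m_0,m_0+1,\dots$. Stage $m$ consists of *laps* of $12K_m$ steps. In each lap the even steps move the first coordinate successively to

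$$r_m\cdot(2,4,\dots,6K_m-2,\ 6K_m-1,6K_m-3,\dots,1,\ 0),$$

and the odd steps move the second coordinate successively to

$$r_m\cdot(1,2,3,\ 1,2,3,\ \dots,\ 1,2,3).$$

We take the least number of laps for which the stage has $N_m\ge h_m/r_m^2$ steps. By (3.2), $N_mr_m^2\le2h_m$.

In estimates concerning step $j$, the symbols $r,\Delta,K$ refer to its stage. For $j=0,1$ we use the values of stage $m_0$.

**Lemma 2**

i) For $j\ge2$ we have $r\le|\ell_j|\le11r$ and $|\ell_j+\ell_{j+2}|\ge r/2$.

ii) Over a lap, $\sum_{j\text{ even}}1/\ell_j=0$ and $\sum_{j\text{ odd}}1/\ell_j\ge3K/r$.

iii) If step $i\ge2$ is in stage $m$ and $0<j-i<12K_m$, then $\|\xi_i-\xi_j\|\ge r_m/4$.

*Proof:* In units of $r$, the even steps of a lap are $2,\dots,2,1,-2,\dots,-2,-1$, with equally many entries $2$ and $-2$. The odd steps form $2K$ triples $(-2,1,1)$. The only exception is the first odd step of a stage, which is $-11$, or $1$ in stage $m_0$. This gives i) and ii), including across stages.

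The first two vertices of stage $m$ are not visited again. Its remaining vertices run periodically through $12K_m$ distinct points. All these vertices lie in $r_m\mathbb Z^2$, and no later vertex does. Hence the points in iii) are distinct elements of $r_{m+1}\mathbb Z^2$. ∎

We seek points, gradients and function values of the form

$$x_j=\xi_j+z_je_3,\qquad g_j=\nabla Q(x_j)+p_j,\qquad F(x_j)=Q(x_j)+\phi_j,$$

where $p_j=\alpha_ja_{j-1}+\beta_ja_j$. Thus $s_j=\ell_ja_j+\zeta_je_3$ with $\zeta_j=z_{j+1}-z_j$. We start with

$$z_0=z_1=z_2=0,\quad p_0=p_1=0,\quad \alpha_2=0,\quad \delta_0=0,\quad \phi_0=\phi_1 .$$

The conditions $g_{j+1}'s_j=0$, $s_{j+1}'\tilde y_j=0$ and the last equation of (3.1) read, respectively,

$$\ell_j(a_j'\xi_{j+1}+\alpha_{j+1})+\zeta_j(1+z_j+\zeta_j)=0, \tag{3.3}$$

$$\ell_{j+1}(\beta_{j+1}-\alpha_j)+\zeta_j\zeta_{j+1}+\delta_js_{j+1}'Es_j=0, \tag{3.4}$$

$$2(\phi_j-\phi_{j+1})+\ell_j(\beta_j+\alpha_{j+1})=\delta_js_j'Es_j/\theta. \tag{3.5}$$

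They hold for $j=0$, and (3.3) also holds for $j=1$. For the other indices they define $\zeta_j$ (the root of smaller modulus), $\beta_{j+1}$ and $\phi_{j+1}-\phi_j$. We normalize by $2\phi_2=-\beta_2\ell_2$.

The numbers $\alpha_j$ serve to keep $\phi_j$ small. Put $f_0=f_1=0$ and, for $j\ge2$,

$$f_j=\zeta_j\zeta_{j+1}+\delta_j(s_{j+1}+s_j/\theta)'Es_j,\qquad \alpha_{j+1}=\frac{f_{j-2}}{\ell_j+\ell_{j+2}}. \tag{3.6}$$

Only the $\delta_j$, $j\ge1$, remain free. The numbers $\delta_0,\dots,\delta_{j-1}$ determine $g_j$, $\alpha_{j+2}$ and $s_{j+1}$, after which $g_{j+1}$ is an affine function of $\delta_j$.

Set

$$c_0=\frac{\kappa}{512},\qquad C_0=\frac{32}{c_0|E_{21}|},\qquad \lambda\ge\lambda_0:=\frac{3c_0}{E_{33}r_{m_0}^3},$$

and restrict the free parameters to the intervals

$$|\delta_1|\le\frac4{|\lambda E_{33}E_{21}\ell_1\ell_2|}=O(\Delta r),\qquad |\delta_j|\le C_0\Delta\quad(j\ge2). \tag{3.7}$$

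**Lemma 3**

As long as (3.7) holds, the recursion is well defined, and the quantities determined so far satisfy, for $j\ge2$,

$$\alpha_j,\beta_j=O(\Delta r),\quad \phi_j=O(\Delta r^2),\quad \zeta_j=O(\varepsilon r),\quad x_j=O(\varepsilon),$$

$$Q(x_j)-Q(x_{j+1})=(\tfrac12+O(\varepsilon))\,\ell_j^2. \tag{3.8}$$

*Proof:* Suppose inductively that $|z_j|\le\frac14$ and $|\alpha_{j+1}|\le r$. Then (3.3) gives $\zeta_j=O(\varepsilon r)$, and $\zeta_j=O(r^2)$ for odd $j$. Thus $\zeta_j\zeta_{j+1}=O(r^3)$ and $f_j=O(\Delta r^2)$. The bounds on $\alpha_j$ and $\beta_j$ follow from (3.6), (3.4) and Lemma 2 i).

By (3.3), the left side of (3.8) equals $\frac12\|s_j\|^2+\alpha_{j+1}\ell_j$, which proves (3.8). Summation and (3.2) give $Q(x_{j+1})=O(\varepsilon)$. Since $\xi_{j+1}=O(\varepsilon)$ and $|z_{j+1}|\le\frac12$, we get $z_{j+1}=O(\varepsilon)$. For small $\varepsilon$ this closes the induction.

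Finally let $\Theta_j=2\phi_j+\beta_j\ell_j+\alpha_j\ell_{j+1}$. Equations (3.4)–(3.6) give

$$\Theta_{j+1}-\Theta_j=\alpha_{j+1}(\ell_j+\ell_{j+2})-f_j=f_{j-2}-f_j\qquad(j\ge2).$$

Since $\Theta_2=0$, we have $\Theta_j=-f_{j-1}-f_{j-2}$. Hence $\phi_j=O(\Delta r^2)$. ∎

The next lemma makes the DFP directions follow the prescribed path.

**Lemma 4**

The $\delta_j$ can be chosen in the intervals (3.7) so that, for all $j$, $s_j'\tilde y_j>0$ and the DFP matrix $B_j$ maps $s_j$ to a negative multiple of $g_j$.

*Proof:* Put

$$q_j=\frac{e_3}{1+z_j},\qquad b_j=q_j'A_jq_j\ge0,\qquad U_j=q_j'B_jq_j .$$

Then $g_j'q_j=1$ and $U_j=u_j+b_j$. Along with the lemma we prove by induction that

$$b_j\le2\ell_j^{-2},\qquad U_j\ge\frac{c_0}{\Delta r^2}\qquad(j\ge2). \tag{3.9}$$

i) *The first two directions.* The statement for $j=0$ holds because $d_0$ is a steepest descent step. We have $P_0=I-e_1e_1'$ and $B_1=e_1e_1'+\lambda P_0EP_0$. Since $d_1$ is a combination of the first two gradients, $Es_1\in\operatorname{span}\{g_0,g_1\}$. As $P_0g_0=P_0g_1=g_1$, the vector $B_1s_1$ is a multiple of $g_1$. The multiple is negative because $g_1's_1<0$. Also

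$$U_1=\lambda E_{33}\ge 3c_0/(\Delta r^2).$$

ii) *Reduction to one equation.* Let $j\ge1$, suppose $B_j$ has the required properties, and let $\delta=\delta_j$ range over its interval. Write $\ell=\ell_{j+1}$. By Lemma 3, each of $s_i,y_i,\tilde y_i$ equals $\ell_i(a_i+O(\varepsilon))$ for $i=j-1,j$. Hence $s_j'\tilde y_j>0$, the matrix $B_{j+1}$ is positive definite, and

$$v_j=\frac{\delta}{s_j'\tilde y_j}\big[(s_j'y_j)Es_j-(s_j'Es_j)y_j\big]=\delta\ell_j\big[Ea_j-(a_j'Ea_j)a_j+O(\varepsilon)\big]. \tag{3.10}$$

By (3.3) and (3.4), the numbers

$$\hat\pi=g_{j+1}'s_{j+1}=-\|s_{j+1}\|^2+\ell(\beta_{j+1}-\alpha_{j+2}),\qquad \pi=g_j's_{j+1}=\hat\pi+\delta s_{j+1}'Es_j$$

are both of the form $-\ell^2(1+O(\varepsilon))$. Define

$$w=\frac{\ell}{\ell_{j-1}}s_{j-1},\qquad \hat w=s_{j+1}-\hat\pi q_{j+1}.$$

We have $g_j'w=0$, and $s_{j+1}-w$ is parallel to $e_3$. Therefore

$$s_{j+1}=w+\pi q_j,\qquad \hat w=w+\chi q_j,\qquad \chi=\pi-\hat\pi\frac{1+z_j}{1+z_{j+1}}=O(\varepsilon r^2).$$

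From $B_js_{j-1}=\tilde y_{j-1}$ we get $A_jw=B_jw=\ell(a_{j+1}+O(\varepsilon))$. Consequently

$$\begin{aligned}\hat w'A_js_{j+1}&=\ell^2(1+O(\varepsilon))+\pi\chi b_j,\\ \hat w'A_j\hat w&=\ell^2(1+O(\varepsilon))+\chi^2b_j,\\ v_j'\hat w&=\delta\ell_j\ell\,(E_{21}+O(\varepsilon)).\end{aligned} \tag{3.11}$$

The vectors $s_j$ and $\hat w$ span the plane orthogonal to $g_{j+1}$, and $s_j'B_{j+1}s_{j+1}=\tilde y_j's_{j+1}=0$. Thus $B_{j+1}s_{j+1}$ is a multiple of $g_{j+1}$ as soon as $\hat w'B_{j+1}s_{j+1}=0$. The multiple is then negative because $\hat\pi<0$.

Since $(g_{j+1}+v_j)'s_{j+1}=(P_jg_j)'s_{j+1}=\pi$, formula (2.2) gives

$$\hat w'B_{j+1}s_{j+1}=\ell^2(1+O(\varepsilon))+\pi\,(\chi b_j+u_jv_j'\hat w). \tag{3.12}$$

This expression is continuous in $\delta$. We show that it changes sign.

iii) *Solution for $j\ge2$.* By (3.9), $\chi b_j=O(\varepsilon)$ and $u_j\ge c_0/(2\Delta r^2)$. Also $|\ell_j\ell|\ge r^2/4$. At $\delta=\pm C_0\Delta$ the values of $u_jv_j'\hat w$ therefore have opposite signs and absolute value at least $2$. Choose $\delta_j$ to be a zero of (3.12). Then

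$$u_jv_j'\hat w=1+O(\varepsilon),\qquad u_j\delta_j\ell_j=\frac{1+O(\varepsilon)}{E_{21}\ell}. \tag{3.13}$$

iv) *Solution for $j=1$.* Here $z_1=z_2=0$, so

$$\chi=\delta s_2'Es_1=\delta\ell_1\ell(E_{21}+O(\varepsilon)).$$

Thus $\chi b_1+u_1v_1'\hat w=U_1\delta\ell_1\ell(E_{21}+O(\varepsilon))$. This equals $\pm4+O(\varepsilon)$ at the ends of the interval (3.7), so (3.12) again has a zero $\delta_1$. Both $\chi$ and $v_1'\hat w$ are $O(1/U_1)$, and $u_1v_1=O(1/r)$.

v) *The bound on $b_{j+1}$.* In both cases $\chi^2b_j$ and $u_j(v_j'\hat w)^2$ are $O(\varepsilon r^2)$. Using $A_{j+1}s_{j+1}=0$, $g_{j+1}'\hat w=0$, (2.2) and (3.11), we find

$$\hat\pi^2b_{j+1}=\hat w'B_{j+1}\hat w=\hat w'A_j\hat w+u_j(v_j'\hat w)^2+\frac{(\tilde y_j'\hat w)^2}{s_j'\tilde y_j}=\ell^2(1+O(\varepsilon)).$$

Hence $b_{j+1}\le2\ell^{-2}$.

vi) *The growth of $U_j$.* By (2.2),

$$U_{j+1}\ge b_j\Big(\frac{1+z_j}{1+z_{j+1}}\Big)^2+u_j+2u_jv_j'q_{j+1}.$$

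For $j\ge2$ we have $b_j\zeta_j=O(\varepsilon/r)$, so (3.10) and (3.13) yield

$$U_{j+1}\ge U_j+\frac{2e_3'Ea_j}{E_{21}\,\ell_{j+1}}-O(\varepsilon/r). \tag{3.14}$$

By iv), this also holds for $j=1$ if $U_1$ is replaced by $U_1-O(1/r)$, which is at least $2c_0/(\Delta r^2)$.

Sum (3.14) as $j+1$ runs through a lap. By Lemma 2 ii), the gain is at least

$$6\kappa K/r-O(\varepsilon K/r)\ge3\kappa K/r.$$

Over part of a lap the loss is at most $O(K/r)=O(\varepsilon/r^2)$. If a stage is entered with $U\ge2c_0/(\Delta r^2)$, the second inequality of (3.9) therefore persists from each step of that stage to the next. The gain over the whole of stage $m$ is at least

$$\frac{\kappa N_m}{4r_m}\ge\frac{\kappa h_m}{4r_m^3}\ge\frac{\kappa h_{m+1}}{256\,r_{m+1}^3}=\frac{2c_0}{\Delta_{m+1}r_{m+1}^2}.$$

So the next stage is entered with the required bound, and the induction is complete. ∎

It remains to interpolate the data. Put $\Lambda_m=1/(h_mR_m^3)$.

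**Lemma 5**

There are $C^\infty$ functions $\Phi_j$, $j\ge0$, with disjoint compact supports, such that $\Phi_j(x_j)=\phi_j$, $\nabla\Phi_j(x_j)=p_j$, and $\Phi_j$ vanishes near every other iterate. For $j$ in stage $m$, the derivatives of $\Phi_j$ of order at most two are $O(\Lambda_mr_m)$, and those of order three are $O(\Lambda_m)$. For $j=0,1$ the same bounds hold with $m=m_0$.

*Proof:* Let $2\le i<j$, with step $i$ in stage $m$. If $j-i\ge12K_m$, then (3.8) gives

$$Q(x_i)-Q(x_j)\ge\tfrac13\cdot12K_m(r_m/4)^2=R_mr_m/4.$$

Since $\|\nabla Q\|\le2$ on the unit ball, $\|x_i-x_j\|\ge R_mr_m/8$. If $j-i<12K_m$, this inequality follows from Lemma 2 iii).

Hence the closed balls about the $x_j$, $j\ge2$, with radii $\rho_j=R_mr_m/20$ are disjoint. Add balls of radius $\rho_0=\rho_1=\frac13\min(|\ell_0|,|\ell_1|)$ about $x_0$ and $x_1$. Let $\psi$ be a fixed smooth function which equals one near $0$ and has support in the open unit ball. Set

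$$\Phi_j(x)=\psi\big((x-x_j)/\rho_j\big)\,\big(\phi_j+p_j'(x-x_j)\big).$$

For $j\ge2$, Lemma 3 shows that the derivatives of order $k\le3$ are $O(\Delta r^2\rho_j^{-k})$, which gives the stated bounds. For $j=0,1$ we use $p_j=0$ and $\phi_0=\phi_1=O(\Delta r)$, a consequence of (3.5) and (3.7). ∎

The main results are stated in the original coordinates.

**Theorem 1**

Let Assumption 3 hold, let $\theta\ne0$ and $\tau>0$, and let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. For every sufficiently large $\lambda$ there is a function $F$ with the following properties.

i) $F$ satisfies Assumptions 1 and 2, and $\|\nabla^2F(x)-G\|\le\tau$ for all $x$.

ii) DFP$(\theta)$, started at $x_0$ with $B_0=\lambda I$, generates an infinite sequence with positive definite matrices, and for all $j\ge2$

$$\|x_j-\bar x\|\le\tau,\qquad\|g_j-\nabla Q(\bar x)\|\le\tau. \tag{3.15}$$

iii) The iterates converge to a point at which $\nabla F\ne0$.

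*Proof:* The sequence $\gamma_m=r_m/\omega(r_m)$, $m\ge1$, is nonincreasing. It is summable because $\frac34\gamma_m\le\int_{r_{m+1}}^{r_m}dr/\omega(r)$. Choose $n_1<n_2<\cdots$ with $\sum_m\min(\gamma_m,\gamma_{n_k})\le2^{-k}$, and put

$$h_m=\sum_k\min(\gamma_m,\gamma_{n_k}).$$

Then $h_m$ is nonincreasing and summable, and $h_m/\gamma_m\to\infty$.

Let $R_1=r_1$ and $R_{m+1}\in\{R_m,R_m/4\}$. Take the second alternative infinitely often, but so rarely that $\Lambda_m\gamma_m\to0$. Then also $\Delta_m\le\Lambda_mr_m\to0$. Hence (3.2) holds for any given $\varepsilon$ once $m_0$ is large.

In the normalized coordinates put $F=Q+\sum_j\Phi_j$. By Lemma 5 the series converges uniformly with its first two derivatives, and its Hessian is uniformly small for large $m_0$. Moreover,

$$\|\nabla^2\Phi_j(x)-\nabla^2\Phi_j(y)\|=O\big(\Lambda_m\min(\|x-y\|,r_m)\big)=O(\Lambda_m\gamma_m)\,\omega(\|x-y\|).$$

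At most two supports meet $\{x,y\}$. So for large $m_0$ the Hessian of $F$ obeys an arbitrarily small multiple of $\omega$. Since $\omega(Cr)\le C\omega(r)$ for $C\ge1$, statement i) follows in the original coordinates.

Because $F$ is strictly convex, (3.3) says that each step is the exact line search step. By (3.5) the algorithm computes the chosen $\delta_j$, and by Lemma 4 it takes the prescribed directions. In the normalized coordinates $x_j=O(\varepsilon)$ and $g_j=e_3+O(\varepsilon)$ for $j\ge2$. This gives ii) for small $\varepsilon$.

Finally, $\xi_j\to0$, and $Q(x_j)$ decreases to a limit. Since $z+z^2/2$ is strictly increasing near zero, $z_j$ converges. The gradient at the limit point is $e_3+O(\varepsilon)\ne0$. ∎

**Remark**

The case $\theta=1$ shows that Theorem 1 of [7] is false without Condition 1, for every $n\ge3$. The ratio $\eta/\mu$ can be arbitrarily close to one. Replacing $F$ by $F/\lambda$ gives the same iterates from $H_0=I$.

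**Theorem 2**

Let Assumption 3 hold, and let $\theta\ne0$ and $\tau>0$. There are positive constants $c,\lambda_0,L_0$ with the following property. For all $\lambda\ge\lambda_0$ and $L\ge L_0$ there is a $C^\infty$ function $F$ which satisfies Assumption 1, has an $L$-Lipschitz Hessian with $\|\nabla^2F-G\|\le\tau$, and for which DFP$(\theta)$, started at $x_0$ with $B_0=\lambda I$, satisfies (3.15) for $2\le j\le e^{cL}$.

*Proof:* Fix a small $\varepsilon$, let $R_m=R\le\varepsilon$ be a fixed power of $4$, and fix a large $m_0$. For $M\ge m_0$ put

$$h_m=\max\big(2^{-m},\varepsilon/(2M)\big)\quad(m\le M),\qquad h_m=2^{-m}\quad(m>M).$$

Then (3.2) holds and $\Lambda_mr_m\le2^{-m}R^{-3}$. Thus $m_0$ and $\lambda_0$ can be chosen independently of $M$.

Add to $Q$ only $\Phi_0$, $\Phi_1$ and the $\Phi_j$ of the stages $m\le M$. The result is smooth, and the Lipschitz constant of its Hessian is $O(M/(\varepsilon R^3))$. The algorithm follows the prescribed points for at least $N_M\ge8^M$ iterations. Take for $M$ the integer part of a sufficiently small multiple of $L$. ∎

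For $\theta=0$, in contrast, the number of iterations needed to reach a given accuracy on these functions is bounded independently of $L$ when $\lambda$ is fixed; see [3].

## 4. Convergence in at most three variables

We now show that the dimension in Theorem 1 is minimal and that, for $n=3$, its condition on $\omega$ cannot be relaxed. The notation of this section is independent of that of Section 3.

Let Assumption 1 hold and let $0\le\theta_j\le1$. Put $r_j=\|s_j\|$. The exact line search and Taylor's theorem give

$$F(x_j)-F(x_{j+1})\ge\tfrac\mu2r_j^2,\qquad \mu r_j^2\le-g_j's_j=s_j'y_j\le\eta r_j^2,$$

$$s_j'\tilde y_j=(1-\theta_j)s_j'y_j+2\theta_j(F(x_j)-F(x_{j+1}))\ge\mu r_j^2 .$$

So the algorithm is well defined and $\sum r_j^2<\infty$. Also $\vartheta_j$ is the difference of two values of $s_j'\nabla^2F\,s_j$ on the segment $[x_j,x_{j+1}]$. Thus $|\delta_j|\le\eta$ and $P_j=O(1)$. From $H_{j+1}\tilde y_j=s_j$ we get

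$$s_{j+1}'\tilde y_j=0. \tag{4.1}$$

In Lemmas 6 and 7 we suppose that $n=3$, that Assumption 2 holds, and that the iterates neither reach nor converge to the minimizer. Then $\|g_j\|$ is bounded above and away from zero. Write $\omega_j=\omega(r_j)$, so that $\omega_j\to0$, $r_j=O(\omega_j)$ and $|\delta_j|\le\omega_j$. With $q_j=G_j^{-1}g_j/g_j'G_j^{-1}g_j$ we have

$$\tilde y_j=G_js_j+O(\omega_jr_j),\quad v_j=O(\omega_jr_j),\quad q_{j+1}-q_j=O(\omega_j),\quad \tilde y_j'q_{j+1}=O(\omega_jr_j). \tag{4.2}$$

By (4.1), $g_j's_{j-1}=0$ and $g_j's_j=O(r_j^2)$, the vectors

$$s_{j-1}/r_{j-1},\qquad s_j/r_j,\qquad q_j \tag{4.3}$$

are asymptotically orthogonal in the inner product of $G_j$. For large $j$ they form a uniformly well conditioned basis. By (4.2), so do $\tilde y_{j-1}/r_{j-1}$, $\tilde y_j/r_j$, $g_{j+1}$.

**Lemma 6**

There is $c>0$ with $\|B_j\|\ge c/r_j^2$ for all $j$.

*Proof:* We evaluate $H_{j+1}$ on the second basis. Since $P_j\tilde y_{j-1}=\tilde y_{j-1}$ and $H_{j+1}\le H_{j+1}^{\rm BFGS}$,

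$$\tilde y_{j-1}'H_{j+1}\tilde y_{j-1}\le\tilde y_{j-1}'H_j\tilde y_{j-1}=O(r_{j-1}^2).$$

Furthermore $\tilde y_j'H_{j+1}\tilde y_j=O(r_j^2)$, and

$$g_{j+1}'H_{j+1}g_{j+1}=\|H_{j+1}g_{j+1}\|\,|g_{j+1}'s_{j+1}|/r_{j+1}=O(r_{j+1}\|H_{j+1}\|).$$

Thus $\|H_{j+1}\|=O(1+r_{j+1}\|H_{j+1}\|)$, and the $H_j$ are bounded. The lemma follows from

$$\|B_j\|\ge\frac{\|B_js_j\|^2}{s_j'B_js_j}=\frac{\|g_j\|^2\,s_j'B_js_j}{(g_j's_j)^2}\ge\frac{\|g_j\|^2}{\eta^2\|H_j\|\,r_j^2}.\qquad∎$$

Put $|z|_j=(z'B_jz)^{1/2}$, $W_j=|q_j|_j$ and $T_j=\max\{|z|_j: g_j'z=0,\ \|z\|\le1\}$.

**Lemma 7**

There is $C$ such that, for all large $j$,

i) $W_{j+1}\le(1+C\omega_jr_j)W_j+C\omega_j(T_j+1)$,

ii) $T_{j+1}\le\frac14T_j+C+C\omega_jr_jW_j$.

*Proof:* From $H_{j+1}\ge H_{j+1}^{\rm DFP}$ and Lemma 1,

$$|z|_{j+1}\le|P_j'z|_j+\frac{|\tilde y_j'z|}{(s_j'\tilde y_j)^{1/2}},\qquad g_j'P_j'z=(g_{j+1}+v_j)'z. \tag{4.4}$$

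i) By (4.2), $P_j'q_{j+1}=q_j+O(\omega_j)$. Hence $P_j'q_{j+1}=(1+v_j'q_{j+1})q_j+w$ with $g_j'w=0$ and $w=O(\omega_j)$. Now apply (4.4) and (4.2).

ii) Let $g_{j+1}'z=0$ and $\|z\|\le1$. Then $P_j'z=(v_j'z)q_j+w$ with $g_j'w=0$ and $w=O(1)$. Since $\tilde y_j'P_j'z=0$, the $G_j$-products of $w$ with the last two vectors of (4.3) tend to zero, uniformly in $z$. Thus $w$ is a bounded multiple of $s_{j-1}/r_{j-1}$ plus a vector of size $o(1)$ orthogonal to $g_j$. As $|s_{j-1}|_j^2=s_{j-1}'\tilde y_{j-1}=O(r_{j-1}^2)$, we get $|w|_j\le O(1)+o(1)T_j$. Apply (4.4) again. ∎

**Theorem 3**

Let Assumption 1 hold. Suppose either that $n\le2$, or that $n=3$ and Assumption 2 holds with a modulus satisfying (1.1). Then for every $x_0$, every symmetric positive definite $H_0$, all $\theta_j\in[0,1]$ and all choices in Step 3, the iterates reach or converge to the minimizer of $F$.

*Proof:* The case $n=1$ is trivial. Suppose that the conclusion fails. If $n=2$, then (4.1) and $g_{j+1}'s_j=0$ imply

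$$\frac{|g_{j+1}'s_{j+1}|}{\|g_{j+1}\|\,r_{j+1}}=\frac{s_j'\tilde y_j}{r_j\|\tilde y_j\|}\ge\frac{\mu}{2\eta}.$$

The left side is $O(r_{j+1})$, a contradiction.

Let $n=3$. With $C$ from Lemma 7, put $\tilde T_j=\max(T_j-2C,0)$ and $V_j=W_j+\tilde T_j$. For large $j$ we have $\tilde T_{j+1}\le\frac14\tilde T_j+C\omega_jr_jW_j$, and therefore

$$V_{j+1}\le V_j+O\big(\omega_j(r_jV_j+1)\big).$$

Since $\|B_j\|^{1/2}=O(W_j+T_j)$, Lemma 6 gives $r_jV_j\ge c_1>0$ for large $j$. Hence $V_{j+1}\le(1+C_1\omega_jr_j)V_j$ for some $C_1$.

Set $\rho_j=c_1/V_j\le r_j$. For large $j$ we have $\rho_{j+1}\ge\rho_j/2$. Because $\omega(r)/r$ is nonincreasing,

$$\rho_j-\rho_{j+1}\le C_1\rho_j\omega_jr_j\le C_1r_j^2\,\omega(\rho_j).$$

It follows that

$$\int_{\rho_{j+1}}^{\rho_j}\frac{dr}{\omega(r)}\le2C_1r_j^2 .$$

The right side is summable and $\rho_j\to0$. This contradicts (1.1). ∎

**Remark**

Theorems 1 and 3 give an exact criterion for $n=3$. Ritter's restricted class converges without Condition 1 for all functions satisfying Assumptions 1 and 2 if and only if $\omega$ satisfies (1.1). For $n\ge4$ we have proved only the necessity of (1.1). Our examples use $t=0$ and give no information about a fixed weight $0<t<1$.
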